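\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\ppad}{\mathrm{PPAD}}
\newcommand{\pls}{\mathrm{PLS}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Line}{\mathrm{LINE}}
\newcommand{\su}{\mathit{succ}}
\newcommand{\pre}{\mathit{pred}}
\newcommand{\val}{\mathit{val}}

\begin{document}
\sloppy
\title{Transparent Backbones and Opaque Solutions\\ in a Relativized World}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemaspaandra and Narv\'aez showed that if $\p\neq\np\cap\conp$, then backbones
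that are certain to exist can be hard to find and hard to evaluate. We study
the opposite direction. If guaranteed backbones, and all short properties of
guaranteed solutions, are easy to compute, must the solutions themselves be
easy to find? We build an oracle relative to which the answer is no. In that
world, guaranteed backbones in polynomial-time recognizable families of
satisfiable formulas can be found and evaluated in polynomial time. For every
nondecreasing, polynomial-time computable $b(n)=n^{o(1)}$, one can compute
$b(n)$ bits of a solution of any total NP search problem in polynomial time.
Yet a problem in $\ppad\cap\pls$ has no polynomial-time algorithm, even a
quantum one. Such a separation was previously known for a constant number of
bits, and it is impossible for $n^{\epsilon}$ bits. We also give an oracle with
the same easiness properties for $O(\log n)$ bits, relative to which
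\emph{every} black-box separation between total search problems, under
deterministic many-one reductions, remains valid. Finally, for nondecreasing,
polynomial-time computable bounds with $b(n)\ge\log n$, we determine exactly
when easiness of $b$ bits implies easiness of $b'$ bits relative to all
oracles.\\[5pt]
Key Words: structural complexity theory, backbones, total search problems,
relativization.
\end{abstract}

\section{Introduction}

The satisfying assignments of a boolean formula may all agree on some of its
variables. Backbones~\cite{MZK,WGS} record that agreement.

\begin{definition}
A variable of a satisfiable formula $F$ is \emph{frozen} if it has the same
value in all satisfying assignments of $F$. A \emph{backbone} of $F$ is a set
of frozen variables, and its \emph{value} is the assignment they are frozen to.
\end{definition}

For example, $x_1\land(x_2\lor x_3)$ has the backbone $\{x_1\}$, with value
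true. That is a fact about all solutions. There are also useful facts about
some solution, such as the fact that $x_2$ can safely be set to false.

Borodin and Demers~\cite{BD} proved that if $\p\neq\np\cap\conp$, then there is
a polynomial-time recognizable set of satisfiable formulas whose satisfying
assignments cannot be found in polynomial time. Hemaspaandra and
Narv\'aez~\cite{HN} proved from the same hypothesis that such a set can hide
the value of an evident backbone, or the location of a large one. In all of
these constructions, a solution is hard to find because one bit of information
about it is hard to compute.

The goal of this paper is to learn whether hardness must arise in that way.
Suppose that we could find and evaluate every backbone whose existence is
guaranteed. Suppose also that, for every search problem that always has a
solution, we could compute any short property of some solution. Could we then
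find solutions? It is tempting to think so. Once a few bits have been fixed
safely, what remains is again a search problem that always has a solution, and
the supposition applies to it too. The catch is that each repetition may raise
the running time to a power.

For one-bit properties, the relativized form of this question goes back to
Fortnow and Rogers~\cite{FR} and Fenner et al.~\cite{FFNR}. It was recently
answered in the negative by Egidy, Gla{\ss}er, and Pleyer~\cite{EGP}. In their
world, however, $\log^2 n$ bits of a solution are already hard to compute, so
hardness still resides in a short property.

We will show that, relative to an oracle, search can be hard even though
guaranteed backbones are transparent and $n^{o(1)}$-bit properties are easy.
The hard problem is a familiar one, finding the end of a line, and it is hard
even for quantum algorithms. We will also prove a general theorem. For
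black-box search problems, the ability to compute $O(\log n)$-bit properties
gives a deterministic algorithm nothing that polynomially many ordinary queries
do not give it. Thus all black-box separations among such problems hold in a
single world in which those properties are easy.

The idea behind the general theorem is that a search algorithm can check its
own output. So the information we give it about solutions need not be true. It
need only be information that the algorithm cannot refute. A true answer may be
very hard to compute, but we will see that an irrefutable one can be computed
with few queries.

These are results about oracles. They show what relativizing arguments cannot
prove, and they do not decide the unrelativized question. The hardness they
provide is worst-case hardness at infinitely many lengths.

Section~\ref{s:results} contains the results and their proofs.
Section~\ref{s:related} then compares them with earlier work. The conclusions
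are followed by an appendix with the routine part of the oracle construction.

\section{Results}\label{s:results}

Section~\ref{ss:core} states the main theorems and proves everything that
concerns deterministic polynomial time. Section~\ref{ss:robust} treats quantum
algorithms and larger time bounds.

\subsection{Core Results}\label{ss:core}

A \emph{total search problem} is a polynomial-time decidable relation between
inputs $x$ and polynomially long solutions $y$ such that every input has a
solution. A \emph{budget} is a nondecreasing integer function $b$, with
$1\le b(n)\le n+1$, that is computable from $1^n$ in polynomial time without an
oracle. Logarithms are to base~$2$.

\begin{definition}
\begin{enumerate}
\item $\Q$ is the statement that every total search problem can be solved in
polynomial time.
\item $\Q[b]$ is the following statement. For every total search problem and
every polynomial-time function $g$ with $g(x,y)\in\{0,1\}^{b(|x|)}$, some
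polynomial-time function maps each $x$ to $g(x,y)$ for some solution $y$
of~$x$.
\item \emph{Elimination} is the following statement. Let $K\in\np$, and let $m$
and $r$ be polynomial-time computable, with $m$ polynomially bounded. If for
each $x$ at least $r(x)$ indices $i\in\{1,\ldots,m(x)\}$ satisfy
$(x,i)\notin K$, then some polynomial-time function maps each $x$ to $r(x)$
such indices.
\end{enumerate}
\end{definition}

$\Q[1]$ is the hypothesis $\Q'$ of~\cite{FFNR}, and is equivalent to the
P-separability of all disjoint coNP pairs~\cite{FR}. Elimination with $m=2$ and
$r=1$ says that all disjoint NP pairs are P-separable. That implies
$\p=\np\cap\conp$, and it implies $\p=\mathrm{UP}$~\cite{GS}.

When we speak relative to an oracle $O$, all machines have access to $O$.
Formulas and circuits may then contain gates that test whether the string of
their inputs belongs to~$O$. Our result on backbones is the following.

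\begin{theorem}\label{t:backbone}
There is an oracle relative to which all of the following hold.
\begin{enumerate}
\item Let $A\in\p$ be a set of satisfiable formulas. Let $U$ and $r$ be
polynomial-time functions such that, for each $F\in A$, $U(F)$ is a set of
variables of $F$ of which at least $r(F)$ are frozen. Then some polynomial-time
function maps each $F\in A$ to a backbone $S\subseteq U(F)$ of size $r(F)$,
together with its value.
\item $\Q[b]$ holds for every budget $b$ with $b(n)=n^{o(1)}$.
\item Some problem in $\ppad\cap\pls$ has no bounded-error polynomial-time
quantum algorithm. Also, there is a set $A\in\p$ of satisfiable formulas for
which no such algorithm finds satisfying assignments.
\end{enumerate}
\end{theorem}

Part~1 excludes both kinds of opacity found in~\cite{HN}. To evaluate a known
backbone, take it as $U(F)$. To find a backbone of guaranteed size, let $U(F)$
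consist of all the variables.

To state the general theorem we need black-box problems, as in~\cite{BCEIP}.
The size-$n$ instances of a \emph{black-box problem} $\cS$ are all the
functions $f:\{0,1\}^n\to\{0,1\}^n$. Solutions have length polynomial in $n$,
they are recognized by a polynomial-time verifier that is given $1^n$ and may
query $f$, and every instance has one. We write $\cS_n$ for the problem at size
$n$, and $\cS^O$ for the problem in which $f$ is given by a circuit with $O$
gates. The relativized versions of PPAD, PLS, PPA, and PPP are the closures of
such problems under polynomial-time many-one reductions.

Our oracles will contain one distinguished instance $f_n$ of each size. We
write $\cS^O_*$ for the problem of solving $f_n$ on input $1^n$. It clearly
reduces to $\cS^O$.

A \emph{depth-$D$ reduction} of $\cS_n$ to $\cT$ consists of decision trees
that each query at most $D$ values of~$f$. One tree computes a size $m$. For
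each $v$, a tree computes the value $f'(v)$ of a size-$m$ instance $f'$ of
$\cT$. For each $y'$, a tree computes a string that is a solution of $f$
whenever $y'$ is a solution of~$f'$. As $n$ varies, $m$ must be polynomially
bounded. We say $\cS$ is \emph{black-box separated} from $\cT$ if there is no
family of such reductions with polynomial depth. (One often fixes $m$ in
advance. For the standard complete problems, which can be padded, that makes no
difference.)

\begin{theorem}\label{t:general}
For each nonempty set $\cB$ of budgets there is an oracle $O=O_{\cB}$ relative
to which all of the following hold.
\begin{enumerate}
\item $\Q[b]$ holds for every $b\in\cB$.
\item Elimination holds.
\item Let $\cS$ and $\cT$ be any black-box problems such that $\cS^O_*$
polynomial-time many-one reduces to $\cT^O$. Then there are a constant $a$ and
a maximum $b$ of finitely many members of $\cB$ such that, for all large $n$,
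$\cS_n$ has a reduction to $\cT$ of depth at most
\[ \bigl(n\,2^{b(n^a)}\bigr)^a . \]
If $\cS^O_*$ can be solved in polynomial time, then a bound of the same form
holds for the decision-tree complexity of $\cS_n$.
\end{enumerate}
\end{theorem}

Two choices of $\cB$ are of special interest. Let $O_{\mathrm{sub}}$ be the
oracle for the set of all budgets that are $n^{o(1)}$. Relative to it, every
black-box problem of decision-tree complexity $2^{n^{\Omega(1)}}$ is hard. It
will be the oracle of Theorem~\ref{t:backbone}.

Let $O_{\log}$ be the oracle for the single budget $\lceil\log(n+2)\rceil$.
Here the depth in part~3 is polynomial. So \emph{whenever $\cS$ is black-box
separated from $\cT$, the separation holds relative to $O_{\log}$}. For
example, relative to that oracle PPA and PPP are incomparable, by~\cite{BCEIP},
and $\pls\not\subseteq\mathrm{PPP}$, by~\cite{GHJ}.

Theorem~\ref{t:general} also tells us exactly how many bits can be obtained
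from a given number of bits.

\begin{theorem}\label{t:hierarchy}
Let $b$ and $b'$ be budgets.
\begin{enumerate}
\item Suppose $b(n)\ge\log n$ for all $n\ge1$. Then $\Q[b]$ implies $\Q[b']$
relative to every oracle if and only if, for some constant $a$, we have
$b'(n)\le a\,b(n^a)$ for all large~$n$.
\item $\Q[b]$ implies $\Q$ relative to every oracle if and only if, for some
$\epsilon>0$, we have $b(n)\ge n^\epsilon$ for all large~$n$.
\end{enumerate}
\end{theorem}

We now turn to the proofs. We start with a version, for many families at once,
of a classical decision-tree argument~\cite{BI,HH,Tar}. Two partial functions
are \emph{compatible} if they agree wherever both are defined, and otherwise
they \emph{conflict}. The \emph{size} of a partial function is the size of its
domain.

\begin{lemma}[The sieve]\label{l:sieve}
Let $\cF_1,\ldots,\cF_m$ be families of partial functions of size at most $s$.
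There is a procedure that reads at most $(ms)^2$ values of any given function
$z$, only at points in the domains of members of the families, and that stops
in the following state. Let $\rho$ be the part of $z$ that it has read, and
call a family \emph{live} if it has a member compatible with $\rho$. Then one
can choose a member from each live family so that the chosen members are
pairwise compatible.
\end{lemma}

\begin{proof}
The procedure works in rounds. It goes through the live families in order. From
each it selects, if possible, a member compatible with $\rho$ and with the
members selected earlier in the round. If this succeeds for every live family,
it stops. Otherwise it reads $z$ on the domains of the selected members, which
takes at most $ms$ queries, and begins another round.

Suppose the selection fails for $\cF_i$. Then each member of $\cF_i$ that is
compatible with $\rho$ conflicts with a selected member. The point of conflict
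is unread, since both members are compatible with $\rho$, and it is read in
this round. So a member of $\cF_i$ that is still compatible with $\rho$ has had
a new point read at each earlier failure of $\cF_i$. Hence $\cF_i$ fails at
most $s$ times, and at most $ms$ rounds make queries.
\end{proof}

We next describe the oracles. Fix $\cB$ and a PSPACE-complete set $H$, so that
$\p^H=\np^H$. A \emph{world} is a length-preserving function
$W:\{0,1\}^*\to\{0,1\}^*$. We identify it with the oracle
\[
\{0y\mid y\in H\}\ \cup\
\{1^i0u\mid 1\le i\le|u|\text{ and bit $i$ of $W(u)$ is }1\}.
\]
The distinguished instance $f_n$ maps $v$ to the first $n$ bits of $W(0v)$.

A \emph{service} consists of a budget $b\in\cB$ and a nondeterministic oracle
machine with a polynomial clock $p\ge1$. On input $x$, the output of each
accepting path is cut or padded to $b(|x|)$ bits and is called a \emph{label}.
Number the services $e=1,2,\ldots\,$. The \emph{code} of service $e$ and input
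$x$ is the string
\[ u=1^e\,0\,1^{|x|}\,0\,x\,0^{p(|x|)^2}. \]
We regard the $2^{b(|x|)}$ possible labels as possible values of $W(u)$ by
appending zeros. The code is \emph{correct} in $W$ if $W(u)$ is the label of an
accepting path of the service on $x$ with oracle~$W$. Such a path examines $W$
only on strings shorter than $\sqrt{|u|}$.

Consider a pair $c=(\sigma,E)$. Here $\sigma$ is a length-preserving function
on the strings of length less than some $k\ge2$, called the \emph{height}, and
$E$ is a finite set of services. The codes of services in $E$ that have length
at least $k$ are \emph{active}. Let $[c]$ be the set of worlds extending
$\sigma$ in which all active codes are correct. We call $c$ a \emph{condition}
if it has the following property.
\begin{quote}
$(*)$ Let $u$ be an active code, and let $W$ be a world extending $\sigma$ in
which all active codes shorter than $u$ are correct. Then the service of $u$
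accepts the input of $u$ with oracle~$W$.
\end{quote}

A \emph{closed assignment} for $c$ is a finite, length-preserving partial
function $\pi$, on strings of length at least $k$, that justifies its own
codes. That is, each active code $u$ in its domain has an accepting path with
label $\pi(u)$ whose queries to the world are all answered by $\sigma\cup\pi$.

\begin{lemma}\label{l:closure}
Let $c$ be a condition of height $k$.
\begin{enumerate}
\item A finite union of pairwise compatible closed assignments is closed.
\item Every closed assignment is contained in a world in $[c]$.
\item For each $W\in[c]$ and each $u$ with $|u|\ge k$, there is a closed
assignment $\pi(W,u)\subseteq W$ of size at most $|u|$ whose domain contains
$u$. The other strings in its domain are shorter than $\sqrt{|u|}$, and there
are none unless $u$ is an active code.
\item Let $W\in[c]$ and $\ell\ge k$. Replacing $\sigma$ by the part of $W$
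below length $\ell$ gives a condition $c'$ of height $\ell$ with
$[c']\subseteq[c]$.
\end{enumerate}
\end{lemma}

We fix a choice of $\pi(W,u)$ and call it the \emph{closure} of $u$ in $W$. We
call the operation in part~4 \emph{raising the height}.

A \emph{requirement} is any one of the following countably many statements
about a world.
\begin{enumerate}
\item[(a)] A given service accepts every input.
\item[(b)] For all $x$ and all $r\le m$, a given clocked NP oracle machine
rejects at least $r$ of the inputs $(x,1^m,1^r,i)$, $1\le i\le m$.
\item[(c)] A given pair of clocked polynomial-time oracle machines is a
many-one reduction from $\cS_*$ to $\cT$, for given $\cS$ and $\cT$.
\item[(d)] A given uniform family of quantum oracle circuits, over a fixed
finite universal gate set, solves $\cS_*$ with probability at least $2/3$ on
every input, for a given $\cS$.
\end{enumerate}

\begin{lemma}\label{l:generic}
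There is a world $G$ with the following properties.
\begin{enumerate}
\item For each requirement that $G$ meets, there is a condition $c$ such that
$G\in[c]$ and every world in $[c]$ meets that requirement.
\item If a service accepts every input with oracle $G$, then all but finitely
many of its codes are correct in $G$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{l:closure} and~\ref{l:generic} are proved in the appendix. We let
$O_{\cB}$ be $G$.

Both of our hardness proofs proceed by induction on how deeply codes refer to
other codes. Fix a condition $c$ of height $k$ and a number $t\ge k$. A string
is \emph{relevant} if its length lies in $[k,t]$. A relevant string has
\emph{level}~$0$ if it is not an active code. A relevant active code $u$ has
level $j\ge1$ if $k^{2^{j-1}}\le|u|<k^{2^j}$. Let $d$ be least with
$k^{2^d}>t$, so that all levels are at most $d$. Let $L\ge1$ bound the number
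of possible labels of each relevant active code. By Lemma~\ref{l:closure},
\emph{the closure of a relevant string $u$ has size at most $t$, and involves
only $u$ and relevant strings of lower level}.

The next lemma is the heart of Theorem~\ref{t:general}. It fills in the codes
using few queries. The values it supplies may be incorrect, but no small set of
them gives that away.

\begin{lemma}\label{l:mock}
Let $w\ge\max(t,L)$. Every length-preserving assignment to the strings of
level~$0$ can be extended to an assignment $z$ to all relevant strings so that
the following hold.
\begin{enumerate}
\item For each $u$, a fixed decision tree computes $z(u)$ with at most
$w^{13^d-1}$ queries to strings of level~$0$.
\item On any set of at most $w$ relevant strings, $z$ agrees with some world in
$[c]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_j=w^{13^{d-j}}$. We define $z$ one level at a time, and maintain the
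invariant that on any $w_j$ or fewer strings of level at most $j$, $z$ agrees
with some world in $[c]$. For $j=0$ this follows from Lemma~\ref{l:closure},
since an assignment with no active codes is closed.

Let $j\ge1$, write $q=w_j$, and call the strings of level less than $j$
\emph{lower} strings. We know that on any $q^{13}$ lower strings, $z$ agrees
with a world in $[c]$. For a string $u$ of level at most $j$ and a value
$\beta$, let $\cC(u,\beta)$ consist of the restrictions to lower strings of the
closures $\pi(W,u)$, taken over all $W\in[c]$ with $W(u)=\beta$. These
restrictions are closed and have size at most $q$.

\medskip\noindent\textbf{Choosing the labels:}
Let $u$ have level $j$. For each possible label $\beta$, let $\cR(u,\beta)$
consist of the closed assignments to at most $q^5$ lower strings that conflict
with every member of $\cC(u,\beta)$. These are the short refutations of
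$\beta$. Run the sieve on the families $\cR(u,\beta)$, with the lower part of
$z$ as its input. It reads a part $\tau_u$ of $z$ of size at most
$(Lq^5)^2\le q^{12}$.

Some family is not live at the end. For otherwise there would be pairwise
compatible refutations of all the labels, and their union would lie in some
$W\in[c]$. The refutation of the label $W(u)$ would then be compatible with
$\pi(W,u)$, contrary to its definition. Let $z(u)$ be the first label whose
family is not live.

\medskip\noindent\textbf{The chosen values cannot be refuted:}
We claim that if $\rho$ is the restriction of $z$ to at most $q^4$ lower
strings, and $u$ has level at most $j$, then some member of $\cC(u,z(u))$ is
compatible with~$\rho$.

If $u$ is a lower string, the invariant gives a world $W\in[c]$ that contains
$\rho$ and has $W(u)=z(u)$. Then $\pi(W,u)$ is such a member.

Now let $u$ have level $j$. Since $q^4+q^{12}\le q^{13}$, some $W\in[c]$
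contains $\rho\cup\tau_u$. Let $\overline\rho$ be the union of the closures in
$W$ of the strings in the domain of $\rho$. It is a closed assignment to at
most $q^5$ lower strings, it contains $\rho$, and it is compatible with
$\tau_u$. If $\rho$ conflicted with all of $\cC(u,z(u))$, then $\overline\rho$
would belong to $\cR(u,z(u))$, and that family would have been live. This
proves the claim.

\medskip\noindent\textbf{The chosen values are jointly possible:}
Let $Y$ be a set of at most $q$ strings of level at most $j$. For the sake of
the analysis, run the sieve on the families $\cC(u,z(u))$, $u\in Y$, with input
$z$. It reads at most $q^4$ lower strings. By the claim, every family is live
at the end, so the families have pairwise compatible members. Take their union,
and add the entries $u\mapsto z(u)$ for the strings $u\in Y$ of level $j$. The
result is a union of pairwise compatible closures, and it agrees with $z$ on
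$Y$. It lies in a world in $[c]$, and so the invariant holds for~$j$.

\medskip
Finally, a value at level $j$ is computed from at most $w_j^{12}$ lower values.
Thus each value takes at most $\prod_{j=1}^d w_j^{12}=w^{13^d-1}$ queries at
level~$0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
We check the three parts for $O=G$.

\medskip\noindent{\bf\boldmath $\Q[b]$ holds for $b\in\cB$:}
Given a total search problem and a function $g$, consider the service that
guesses a solution $y$, checks it, and outputs $g(x,y)$. It accepts every input
with oracle $G$. By Lemma~\ref{l:generic}, for all but finitely many $x$ we
obtain a correct answer by reading the value of the code for $x$. The remaining
answers can be stored in a table.

\medskip\noindent\textbf{Elimination holds:}
Given $K$ and the functions $m(\cdot)$ and $r(\cdot)$, let $M$ be an NP oracle
machine that, with oracle $G$, accepts $(x,1^m,1^r,i)$ exactly when $m=m(x)$,
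$r=r(x)$, and $(x,i)\in K$. Then $G$ meets requirement~(b) for $M$. Let
$c=(\sigma,E)$ be the condition provided by Lemma~\ref{l:generic}.

On input $x$, compute $m=m(x)$ and $r=r(x)$, and let $t$ bound the running time
of $M$ on the inputs $(x,1^m,1^r,i)$. Let $\cF_i$ consist of the closed
assignments to at most $t^2$ strings of length at most $t$ that, together with
$\sigma$, answer all queries to the world on an accepting path of
$M(x,1^m,1^r,i)$. Run the sieve on these families with input $G$. Since $c$ is
a fixed finite object, each selection made by the sieve is an $\np^H$ search
problem. So the sieve runs in polynomial time with oracle~$G$.

The live families have pairwise compatible members. Their union lies in a world
in $[c]$, and in that world $M$ accepts for every live index. That world meets
the requirement, so at least $r$ families are not live. On the other hand, if
$(x,i)\in K$, then the closures in $G$ of the queries on an accepting path form
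a member of $\cF_i$ contained in $G$, so $\cF_i$ is live. We may therefore
output any $r$ indices whose families are not live.

\medskip\noindent\textbf{Reductions yield decision trees:}
Suppose that a pair of polynomial-time machines reduces $\cS^G_*$ to $\cT^G$.
By Lemma~\ref{l:generic}, it is a reduction in every world of some condition
$c$. Let $b$ be a maximum of finitely many members of $\cB$, including all
budgets that occur in $c$. Choose a constant $a_0\ge2$ so that, for large $n$
and with any oracle, $t=n^{a_0}$ bounds the total time for these four
computations:
\begin{enumerate}
\item[(i)] producing a circuit from $1^n$;
\item[(ii)] verifying a proposed solution $y'$ for that circuit;
\item[(iii)] mapping $y'$ back to a string $y$;
\item[(iv)] verifying that $y$ is a solution of $f_n$.
\end{enumerate}

For large $n$, raise the height of $c$ to $n$, and call the result $c_n$. Apply
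Lemma~\ref{l:mock} to $c_n$, with $L=2^{b(t)}$ and $w=\max(t,L)$. Note that
$d\le1+\log a_0$.

Given any size-$n$ instance $f$, assign $f(v)0$ to $0v$ for each
$v\in\{0,1\}^n$, and assign zeros to the other strings of level~$0$. Let $z$ be
the extension given by the lemma. Our decision trees run the two machines, and
evaluate the circuit, using $z$ together with the initial segment of $c_n$ as
the world. The set $H$ is built into the trees. Their depth is at most
$t\,w^{13^d-1}\le w^{13^d}$, which has the required form.

Computation~(i) runs just as it does in some world in $[c_n]$, so it produces a
well-formed circuit. Let $y'$ be a solution of the instance that this circuit
computes with $z$. The four computations together examine at most $w$ strings,
so some $W\in[c_n]$ agrees with $z$ on all of them. All four run identically in
$W$. The reduction is correct in $W$ and (ii) accepts, so (iv) accepts. Thus
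$y$ is a solution of~$f$.

For the last sentence of part~3, let $\cT$ be the problem in which the empty
string is always a solution.
\end{proof}

\begin{proof}[Proof of parts 1 and 2 of Theorem~\ref{t:backbone}]
We use $O_{\mathrm{sub}}$, so part~2 is immediate. For part~1, let the indices
for $F\in A$ be the $2|U(F)|$ literals over $U(F)$. Put $(F,\ell)$ into $K$
when $F\in A$ and $F\land\ell$ is satisfiable. For inputs outside $A$, take
$m=r=0$. Since each $F\in A$ is satisfiable, a frozen variable contributes
exactly one literal outside $K$, and any other variable contributes none.
Elimination gives $r(F)$ such literals. Their variables form the backbone, and
their negations give its value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hierarchy}]
Assume $\Q[b]$, and let $g$ have at most $a\,b(n^a)$ output bits. Pad the input
to length at least $n^a$, giving malformed padded inputs a trivial solution,
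and cut the output of $g$ into $a$ blocks of at most $b(n^a)$ bits. Use $\Q[b]$
to compute the first block for some solution. The solutions that have this
first block again form a total search problem, so we can go on to the second
block, and so on. After $a$ steps we have a polynomial-time algorithm for $g$.
Finitely many exceptional inputs can be handled by a table. This argument
relativizes and proves the ``if'' direction of part~1. Taking $g$ to be an
encoding of the entire solution proves the ``if'' direction of part~2.

For the converse in part~1, suppose that $\Q[b']$ holds relative to
$O=O_{\{b\}}$. Put $\ell=\min(b'(n),n)$. Let $\cS_n$ ask for distinct
$y,y'\in\{0,1\}^\ell$ such that $f(y0^{n-\ell})$ and $f(y'0^{n-\ell})$ agree in
their first $\ell-1$ bits. Such strings exist by the pigeonhole principle.
Solutions have $2\ell$ bits, so by the previous paragraph $\cS^O_*$ is solvable
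in polynomial time. By Theorem~\ref{t:general} and the assumption
$b(n)\ge\log n$, there is an $a$ such that, for large $n$, $\cS_n$ has a
decision tree of depth $D\le2^{2a\,b(n^a)}$. With two more queries the tree can
check its output. An adversary can answer $2^{\ell-1}$ queries without showing
a collision, so $D+2>2^{\ell-1}$. Hence $b'(n)\le\ell+1=O(b(n^a))$.

For the converse in part~2, put $\hat b(n)=\max(b(n),\lceil\log(n+2)\rceil)$.
If $\Q[b]$ implies $\Q$ relative to every oracle, then $\Q[\hat b]$ implies
$\Q[n+1]$ relative to every oracle. By part~1 and monotonicity,
$\hat b(n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. The same
then holds for~$b$.
\end{proof}

\subsection{Robustness of Hardness}\label{ss:robust}

One might suspect that the hardness obtained so far is fragile, for two
reasons. First, Lemma~\ref{l:mock} fools an algorithm by tailoring a world to
the few strings that the algorithm examines. A randomized or quantum algorithm
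can spread its attention over exponentially many strings, and one world must
then serve for all of them. Second, padding shows that relative to
$O_{\mathrm{sub}}$ every total search problem is solvable in quasipolynomial
time. In this section we show that hardness survives against quantum
algorithms, and that relative to $O_{\log}$ it extends well beyond
quasipolynomial time.

We use the following black-box problem, $\Line$. Let $m=\lfloor n/3\rfloor$.
The vertices are the $m$-bit strings, and $\mathbf0$ is the all-zero vertex.
The first $3m$ bits of $f(y0^{n-m})$ are the \emph{record} of $y$. It consists
of a successor $\su(y)$, a predecessor $\pre(y)$, and a number $\val(y)$. A
vertex $y$ is a solution if any of the following holds.
\begin{enumerate}
\item $y=\mathbf0$, and $\pre(y)\neq y$ or $\su(y)=y$.
\item $\pre(\su(y))\neq y$, or $y\neq\mathbf0$ and $\su(\pre(y))\neq y$.
\item $\su(y)\neq y$, and $\su(\su(y))=\su(y)$ or $\val(\su(y))\le\val(y)$.
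\end{enumerate}
Solutions of the first two kinds define End-of-Line, and solutions of the first
and third kinds define Sink-of-DAG. So $\Line$ belongs to $\ppad\cap\pls$
relative to every oracle.

\begin{theorem}\label{t:quantum}
\begin{enumerate}
\item Relative to $O_{\mathrm{sub}}$, no bounded-error quantum algorithm solves
$\Line_*$ in polynomial time.
\item Relative to $O_{\log}$, no bounded-error quantum algorithm solves
$\Line_*$ in time $O(2^{n^{1/7}})$.
\end{enumerate}
\end{theorem}

The proof constructs a random world that can be explored only one step at a
time. Fix $c$ and $t$, with levels and $L$ as before.

\begin{definition}
A \emph{$w$-unveiling through level $j$} consists of a random world $W\in[c]$,
random variables $X_1,\ldots,X_w$, and tables $z_1,\ldots,z_w$, all on a finite
probability space. The table $z_i$ is a length-preserving assignment to the
strings of level at most $j$, and is determined by
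$X_{\le i}=(X_1,\ldots,X_i)$. For each such string $u$, each $0\le i<w$, and
each possible value of $X_{\le i}$, we require
\[ \Pr[\,W(u)\neq z_{i+1}(u)\mid X_{\le i}\,]\le 1/w. \]
\end{definition}

Thus a question chosen with knowledge of $i$ steps can almost always be
answered with knowledge of $i+1$ steps. The next lemma adds a level of codes.
It justifies their labels by planting pieces of other possible continuations of
the same history.

\begin{lemma}\label{l:unveil}
Let $j\ge1$, and let $w\ge\max(t,L,11)$ be an integer. Given a
$w^{21}$-unveiling through level $j-1$, there is a $w$-unveiling through level
$j$ whose tables, restricted to levels below $j$, form a subsequence of the
given tables.
\end{lemma}

\begin{proof}
Put
\[
N=w^5,\qquad R=w^3,\qquad \eta=w^{-7},\qquad \theta=w^{-14},\qquad
\varepsilon=w^{-21}.
\]
We use only $X=(X_1,\ldots,X_N)$ and the first $N$ tables. Again, \emph{lower}
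strings are those of level less than $j$. Let $\Phi_i$ be the set of lower
strings $v$ that are uncertain at time $i$, in the sense that
$\Pr[W(v)\neq z_i(v)\mid X_{\le i}]>\theta$. Markov's inequality gives
\begin{equation}\label{e:frontier}
\Pr[\,v\in\Phi_{i+1}\mid X_{\le i}\,]\le\varepsilon/\theta=w^{-7}.
\end{equation}
Given $X$ and $W$, an \emph{$i$-copy} is a world $V$ drawn afresh from the
conditional distribution of $W$ given $X_{\le i}$.

\medskip\noindent\textbf{Choosing the labels:}
Fix a code $u$ of level $j$, and let $K_u(V)$ be the set of lower strings in
the domain of $\pi(V,u)$. A \emph{candidate} is a pair $(i,\beta)$, where
$1\le i<N$ and $\beta$ is a possible label of $u$. Order the candidates by $i$
and then by $\beta$. For an assignment $y$ to the lower strings, let
$\varphi_{i,\beta}(y)$ be the probability that an $i$-copy $V$ satisfies
\begin{equation}\label{e:usable}
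V(u)=\beta,\qquad K_u(V)\cap\Phi_i=\emptyset,\qquad
y\text{ agrees with }z_i\text{ on }K_u(V).
\end{equation}
This number is determined by $X_{\le i}$ and $y$. A candidate $(i,\beta)$
\emph{survives to time $h$} if $i<h$ and
\[
\varphi_{i,\beta}(z_g)\ \ge\ \frac1{2L}-g\eta
\qquad\text{for all $g$ with }i<g\le h .
\]
This is determined by $X_{\le h}$. The threshold falls with time so that small
late fluctuations do not remove a survivor. The \emph{winner} for $u$ is the
first candidate that survives to time $N$, if there is one.

\medskip\noindent\textbf{The new world:}
Given $X$ and $W$, draw independent $i$-copies $V_{i,r}$ for $1\le i<N$ and
$1\le r\le R$. Let $D_{i,r}$ be the set of lower strings $v\notin\Phi_i$ with
$V_{i,r}(v)\neq z_i(v)$. Given $X$, $W$, and all the other copies, any fixed
string belongs to $D_{i,r}$ with probability at most $\theta$. We select
closures by two rules.
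\begin{enumerate}
\item For a lower string $u$, select $\pi(W,u)$ if its domain avoids every
$D_{i,r}$.
\item For a code $u$ of level $j$ with winner $(i,\beta)$, select
$\pi(V_{i,r},u)$ for each $r$ such that $V_{i,r}$ satisfies~\eqref{e:usable}
with $y=W$, and $K_u(V_{i,r})$ avoids $D_{i',r'}$ for all $(i',r')\neq(i,r)$.
\end{enumerate}

The selected closures are pairwise compatible. At level $j$, they give each
code only the label of its winner. Two closures from the same world are plainly
compatible. On lower strings, a closure selected from $V_{i,r}$ agrees with $W$
outside $D_{i,r}$, by~\eqref{e:usable}, and closures selected from all other
sources avoid $D_{i,r}$. So if closures from different sources share a lower
string, both agree with $W$ there. Let $W'\in[c]$ be a world containing all the
selected closures, chosen by some fixed rule.

\medskip\noindent\textbf{The new tables:}
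Cut $X$ into $w$ consecutive blocks of length $w^4$. These blocks are the new
random variables. For $0\le a<w$, put $h_0=aw^4$ and $h=h_0+w^4$. On lower
strings, let $z'_{a+1}$ be $z_{h_0+1}$. On a code of level $j$, let it be the
label of the first candidate surviving to time $h$, or zeros if there is none.

Fix $a$ and a string $u$, and condition on $X_{\le h_0}$ for the rest of the
proof. We must show that $W'(u)\neq z'_{a+1}(u)$ with probability at most
$1/w$. For a lower string, the probability is at most
$\varepsilon+tNR\theta\le1/w$. So let $u$ have level $j$, and put
$I=\{h_0+1,\ldots,h-1\}$.

\medskip\noindent\textbf{Three unlikely events:}
The first event is that
$|\varphi_{i,\beta}(z_g)-\varphi_{i,\beta}(W)|\ge\eta/2$ for some candidate
$(i,\beta)$ and some $g$ with $\max(i,h_0)<g\le N$. This difference is at most
the probability, over an $i$-copy $V$, that $z_g$ and $W$ differ on $K_u(V)$.
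Given $X_{\le g-1}$, the copy is independent of $(z_g,W)$. So the expected
difference is at most $t\varepsilon$. By Markov's inequality and a union bound,
the event has probability at most $N^2L\cdot2t\varepsilon/\eta\le2w^{-2}$.

The second event is that $\varphi_{i,\beta}(z_i)-\varphi_{i,\beta}(W)\ge\eta$
for some $i\in I$ and some $\beta$. These differences are nonnegative. Their
sum over $\beta$ is the probability that $K_u(V)$ avoids $\Phi_i$ but contains
a string on which $W$ and $z_i$ differ. By the definition of $\Phi_i$, the sum
has expectation at most $t\theta$. So this event has probability at most
$w^4t\theta/\eta\le w^{-2}$.

The third event is that, for every $i\in I$, the set $K_u(V)$ of an $i$-copy
meets $\Phi_i$ with probability greater than $1/2$. Given $X_{\le i}$, an
$i$-copy has the same distribution as $W$. So the sum of these $|I|$
probabilities has the same expectation as the number of $i\in I$ for which
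$K_u(W)$ meets $\Phi_i$. That number is at most $tM$, where
\[ M=\max_v|\{i\in I\mid v\in\Phi_i\}| . \]
There are fewer than $2^{t+1}$ lower strings. Applying~\eqref{e:frontier}
successively at each of $s$ chosen times, we obtain
\[ \Pr[M\ge s]\le2^{t+1}(w^4\cdot w^{-7})^s\le2^{t+1-s}. \]
Hence $M$ has expectation at most $t+2$. So the third event has probability at
most $2t(t+2)/(w^4-1)\le3w^{-2}$.

\medskip\noindent\textbf{The table is usually right:}
Fix $X$ and $W$ for which none of the three events occurs. Since the third does
not occur, there are $i\in I$ and $\beta$ with
$\varphi_{i,\beta}(z_i)\ge1/(2L)$. Since the first two do not occur,
$\varphi_{i,\beta}(z_g)\ge1/(2L)-2\eta$ for all $g>i$. Every such $g$ is at
least $2$, so some candidate survives to time~$h$.

Now let $(i,\beta)$ be any candidate that survives to time $h$. Since the first
event does not occur, for all $g>h$ we have
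\[
\varphi_{i,\beta}(z_g)>\varphi_{i,\beta}(z_h)-\eta
\ge\frac1{2L}-(h+1)\eta\ge\frac1{2L}-g\eta .
\]
So that candidate survives to time $N$. It follows that the first candidate
$(i,\beta)$ surviving to time $h$ is the winner. Moreover,
\[ \varphi_{i,\beta}(W)\ge\frac1{2L}-(N+1)\eta\ge\frac1{4L}. \]

The probability that none of $V_{i,1},\ldots,V_{i,R}$
satisfies~\eqref{e:usable} with $y=W$ is therefore at most
$(1-1/(4L))^R\le4L/R\le4w^{-2}$. The probability that one of the $R$ sets
$K_u(V_{i,r})$ meets the set $D_{i',r'}$ of another copy is at most
$R\cdot NR\cdot t\theta\le w^{-2}$. If neither happens, a closure for $u$ is
selected, and $W'(u)=\beta=z'_{a+1}(u)$. The total probability of error is at
most $11w^{-2}\le1/w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:quantum}]
Suppose that, in either part, such an algorithm exists. By
Lemma~\ref{l:generic}, it succeeds with probability at least $2/3$ in every
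world of some condition $c$. Let $n$ be large, and raise the height of $c$ to
$n$. Let $t\ge n+1$ bound the running time, with $t=n^{O(1)}$ in part~1 and
$t=O(2^{n^{1/7}})$ in part~2. Put $w=\max(100t^2,L)$ and $w_0=w^{21^d}$.

In part~1, $d$ is bounded and we may take $L=2^{n^{o(1)}}$, so
$w_0\le2^{n^{o(1)}}$. In part~2, we may take $L=O(t)$, and $2^d\le\log t$. So
$21^d\le(\log t)^5$ and $\log w_0=O(n^{6/7})$. In both cases
$w_0^2+w_0\le2^m$ for large $n$, where $m=\lfloor n/3\rfloor$.

\medskip\noindent\textbf{A random line:}
Let $v_0=\mathbf0$, and let $v_1,\ldots,v_{w_0}$ be uniformly random distinct
nonzero vertices. Give $v_i$ the successor $v_{i+1}$, the predecessor
$v_{i-1}$, and the number $i$, except that $v_0$ is its own predecessor and
$v_{w_0}$ is its own successor. Every other vertex is \emph{isolated}: it is
its own successor and predecessor, and its number is~$0$. Store this instance
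as $f_n$, set all other bits at level~$0$ to zero, and extend the result to a
world in $[c]$.

Let $X_i=v_i$. Let the $i$th table show the true records of
$v_0,\ldots,v_{i-1}$, show all other vertices as isolated, and have zeros
elsewhere. Given $X_{\le i}$, a fixed vertex is among $v_{i+1},\ldots,v_{w_0}$
with probability at most $w_0/(2^m-w_0)\le1/w_0$. So we have a $w_0$-unveiling
through level~$0$.

Apply Lemma~\ref{l:unveil} $d$ times. We obtain a $w$-unveiling through level
$d$, which from now on we denote by $W$, $X_i$, and $z_i$. There are numbers
$1\le\tau_1<\cdots<\tau_w\le w_0$ such that $z_i$ shows the original records of
the vertices $v_a$ with $a<\tau_i$, and shows all others as isolated.

\medskip\noindent\textbf{Replacing the world by the tables:}
Compare the run of the algorithm with oracle $W$ to a run in which the $i$th
query is answered using $z_i$, together with $H$ and the initial segment of
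$c$. In the second run, the state before query $i$ is determined by
$X_{\le i-1}$. So its total squared amplitude on the queries that $W$ and $z_i$
answer differently has expectation at most $1/w$. Changing the oracle for that
query moves the state by at most twice the square root of this amount. We
change the queries one at a time, as in~\cite{BBBV}. By the triangle inequality
and concavity of the square root, the expected distance between the two final
states is at most $2t/\sqrt w$. So the probabilities that the two runs output a
solution for $W$ differ by at most $4t/\sqrt w$.

\medskip\noindent\textbf{The second run fails:}
Let $y$ be its output. Given $X_{\le t}$, $y$ is independent of $W$ and of the
later $X_i$. Except with probability $1/w$, the record of $y$ in $W$ is the one
shown by $z_{t+1}$. The two vertices named in that table entry are determined
by $y$ and $X_{\le t+1}$. So, except with a further probability $2/w$, their
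records in $W$ are the ones shown by $z_{t+2}$.

When all this happens, $y$ is not a solution. If $z_{t+1}$ shows $y$ as
isolated, then $y\neq\mathbf0$ and none of the three clauses applies. Otherwise
$y=v_a$ with $a+1\le\tau_{t+1}<\tau_{t+2}\le w_0$. Then $y$ and its neighbors
have their original records, and none of them is the last vertex, so again no
clause applies.

The success probability with oracle $W$, averaged over $W$, is thus at most
$3/w+4t/\sqrt w<2/3$. But $W$ always belongs to $[c]$, a contradiction.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem~\ref{t:backbone}]
The first assertion follows from Theorem~\ref{t:quantum}. For the second, let
$F_n$, $n\ge3$, have variables for a vertex $y$ and for the records of $y$, its
successor, and its predecessor. Using oracle gates, $F_n$ says that these
records agree with $f_n$ and that $y$ is a solution of $\Line$. Each $F_n$ is
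satisfiable, has length at least $n$, and can be built from $1^n$ in polynomial
time. So $A=\{F_n\mid n\ge3\}$ is in $\p$. A satisfying assignment of $F_n$
contains a solution of $f_n$.
\end{proof}

\section{Related Work}\label{s:related}

This paper starts from the backbone theorems of Hemaspaandra and
Narv\'aez~\cite{HN}, which build on Borodin and Demers~\cite{BD}. Impagliazzo
and Naor~\cite{IN} gave an oracle relative to which $\p=\np\cap\conp$ but $\Q$
fails, so the converse of the Borodin--Demers theorem does not relativize.
Fortnow and Rogers~\cite{FR} studied the relativized relationships among the
separability hypotheses. Fenner et al.~\cite{FFNR} gave many equivalent forms
of $\Q$ and $\Q'$, and showed that one bit yields any constant number of bits.
The easy direction of Theorem~\ref{t:hierarchy} is a routine variant of that
observation.

The closest results are two recent oracle constructions. Egidy, Gla{\ss}er, and
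Pleyer~\cite{EGP} were the first to separate $\Q'$ from $\Q$. In their world
$\log^2n$ bits of a solution are hard to compute. Grishin and
Zabokritskiy~\cite{GZ} gave a computable oracle relative to which $\Q'$ holds
but $\Q[b]$ fails for every unbounded budget, even for quantum algorithms. In
both papers the hard problems are total because the oracle is built to contain
solutions, and their hardness is already visible in short properties.

Our results raise the number of easy bits from a constant to $n^{o(1)}$, which
cannot be improved to any $n^\epsilon$. They add Elimination, and with it the
transparency of backbones. They also apply to the standard search classes, and
in the deterministic case to all black-box problems with large enough query
lower bounds. They do not subsume the lower bounds of~\cite{GZ} for
sublogarithmic budgets, and we do not claim that our oracles are computable.

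Several of our tools are borrowed. Lemma~\ref{l:sieve} adapts the argument of
Blum and Impagliazzo~\cite{BI}, Hartmanis and Hemachandra~\cite{HH}, and
Tardos~\cite{Tar}. Storing answers beyond the reach of the computations they
describe is a standard device, and is used in~\cite{EGP,GZ}. Our conditions are
in the style of Fenner, Fortnow, Kurtz, and Li~\cite{FFKL}. The link between
black-box separations and ordinary generic oracles is developed
in~\cite{CIY,BCEIP}. The hybrid argument is from~\cite{BBBV}, and
\cite{GZ} also applies it to a random oracle that rarely differs from a table.
Resampling an oracle conditionally on a history is familiar from Impagliazzo
and Rudich~\cite{IR}. The ingredients we believe to be new are the replacement
of correct labels by irrefutable ones in Lemma~\ref{l:mock} and the planting
argument of Lemma~\ref{l:unveil}.

\section{Conclusions}

Opaque backbones are one cause of hard search, but no relativizing argument can
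show that opaque backbones and hard short properties are the only causes.
Relative to an oracle, guaranteed backbones can be found and evaluated, and
$n^{o(1)}$ bits of a solution of any total search problem can be computed,
while a problem in $\ppad\cap\pls$ is hard even for quantum algorithms. For
logarithmically many bits, there is such a world in which all deterministic
black-box separations among total search problems hold at once. We leave open
whether that general statement has a randomized or quantum analogue. Our
quantum proof uses the sequential structure of $\Line$, and does not cover
collision finding.

\appendix
\section*{Appendix: Construction of a World with the Properties Used in
Section~\ref{ss:core}}

\begin{proof}[Proof of Lemma~\ref{l:closure}]
For part~1, an accepting path that justifies a code in one of the assignments
also justifies it in their union.

For part~2, start with $\sigma\cup\pi$ and define the remaining values in order
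of length. Give zeros to the strings that are not active codes. The active
codes in the domain of $\pi$ are correct because $\pi$ is closed. When we reach
any other active code, all shorter active codes are correct. By $(*)$ its
service has an accepting path. That path examines only shorter strings, and we
give the code its label.

For part~3, use induction on $|u|$. If $u$ is not an active code, take the
single entry for $u$. Otherwise take an accepting path with label $W(u)$. If
$p$ is the value of its clock, it examines at most $p$ strings, each of length
at most $p<\sqrt{|u|}$. Take the entry for $u$ together with the closures of
those examined strings that have length at least $k$. The result is closed, and
its size is at most $1+p^2\le|u|$.

For part~4, the active codes of $c$ that are shorter than $\ell$ are correct in
every world that agrees with $W$ below length $\ell$. So $[c']\subseteq[c]$,
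and $(*)$ for $c'$ follows from $(*)$ for $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:generic}]
We first show how to add a service. Suppose that $c=(\sigma,E)$ is a condition
of height $k$, and that service $e$ accepts every input in every world in
$[c]$. We claim that $c^+=(\sigma,E\cup\{e\})$ is a condition.

Let $u$ be an active code of $c^+$, and let $W\supseteq\sigma$ be a world in
which all shorter active codes of $c^+$ are correct. If $u$ belongs to a
service in $E$, then $(*)$ for $c$ applies. Suppose that $u$ belongs to $e$.
The restriction of $W$ to the lengths from $k$ to $|u|-1$ is a closed
assignment for $c$, so it lies in some $W'\in[c]$. Service $e$ accepts the
input of $u$ with oracle $W'$. It examines only strings shorter than $u$, so it
accepts with oracle $W$ too. This proves the claim. Clearly
$[c^+]\subseteq[c]$.

We now build a sequence of conditions. Start with height $2$, zero values, and
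no services. Enumerate the requirements, and treat each in turn as follows,
where $c$ is the current condition.

Suppose some $W\in[c]$ violates the requirement. The violation occurs on a
particular input, and is determined by a finite part of $W$. Raise the height
along $W$ far enough to include that part. Every world of the new condition
then violates the requirement.

Otherwise every world in $[c]$ meets the requirement. If it is requirement~(a)
for service $e$, add $e$ to the condition.

In either case, finish the step by raising the height by one. This is possible
because every condition has a world, by part~2 of Lemma~\ref{l:closure} applied
to the empty assignment.

Let $G$ be the union of the initial segments. The sets of worlds are nested,
and the correctness of a code depends on only a finite part of a world. So $G$
belongs to $[c]$ for every condition $c$ in the sequence. If $G$ meets a
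requirement, then the second case occurred when that requirement was treated.
This gives part~1. If the requirement is~(a) for service $e$, then $e$ was
added at that step, and all of its sufficiently long codes are correct in $G$.
This gives part~2.
\end{proof}

\end{document}
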